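\documentclass[12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hS}{\widehat{\mathcal S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\BFDR}{BFDR}

\title{Bayesian FDR Control with Latent Knockoffs via a Pointwise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff variables are widely used to select covariates while limiting the false discovery rate (FDR). Focardi-Olmi, Gottard, Guindani and Vannucci treat Gaussian knockoffs as latent variables and state that the resulting rule controls the Bayesian FDR in finite samples, for any antisymmetric feature statistic. Their argument, like an earlier one of Gu and Yin, rests on a sign-flip symmetry of the posterior. In this paper, we give a proof of a few lines that needs no such symmetry: the statistic of an inactive covariate is almost surely not positive. The proof covers every prior under which the knockoffs of inactive covariates are negative controls, a weak consequence of knockoff validity. It also covers the spike-and-slab procedure that those authors propose, with known or unknown precision matrix. For a known covariate distribution, we show that the negative control condition is necessary, so the proof reaches every prior for which the stated guarantee is true. Finally, an example with two covariates shows that pairwise exchangeability and a swap-invariant prior are not sufficient on their own.
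\end{abstract}

\section{Introduction}\label{sec:intro}

When many covariates are screened for association with a response, the selected set is commonly judged by its false discovery rate \citep{bh1995}. The Bayesian counterpart of this criterion, the BFDR, is the posterior mean of the proportion of inactive covariates among those selected. It equals an average of posterior null probabilities, so any upper bound on these probabilities yields a rule that controls it \citep{newton2004,muller2006}.

Knockoff filters \citep{bc2015,candes2018} compare each covariate with a synthetic copy through an antisymmetric statistic $W_j$. \citet{gu2021} proposed to sample the copies together with the regression coefficients, and to bound the posterior null probability of the $j$-th covariate, given data $\bm D$, by
\begin{equation}\label{eq:b}
b_j=1-\Pbb[W_j>0\mid\bm D]+\Pbb[W_j<0\mid\bm D].
\end{equation}
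\citet{fo2024} developed this idea in a parameter-expanded Gaussian model. Their main result, Proposition~1 of that paper, states that selection based on \eqref{eq:b} controls the BFDR for any antisymmetric statistic.

The proofs we know of, in these two papers, have the same two stages. First, invariance of the prior under swaps is used to argue that the posterior of $W_j$ is sign-symmetric under the null. This is Theorem~1 of \citet{gu2021}; \citet{fo2024} defer their version to a supplement, which we have not seen and do not use. Second, the two probabilities in \eqref{eq:b} are expanded over the null and the alternative, and the null terms are cancelled.

In this work, we remove both stages. If the knockoff of an inactive covariate is a negative control, then the covariate and its knockoff have the same coefficient, and antisymmetry forces $W_j=0$. This holds at individual parameter values, so it requires neither a calculation with the posterior nor any invariance of the prior.

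The hypotheses call for some care. The proposition of \citet{fo2024} lists pairwise exchangeability, the complete-data model and a swap-invariant prior, and the discussion after it describes the latent variables as valid knockoffs. If validity is taken to include conditional independence from the response, our Proposition~\ref{prop:main}(a) contains their result. If only the listed hypotheses are imposed, the result is false as stated. In that case, Proposition~\ref{prop:converse} shows that Proposition~\ref{prop:main}(a) covers exactly the priors for which it is true. On either reading, Proposition~\ref{prop:main}(b) proves the guarantee for the prior and statistic that they use, with no additional assumption.

Other Bayesian procedures built on sign symmetry include the mirror statistics of \citet{molinari2025} and \citet{papazoglou2026}. The latter keep the auxiliary variables independent of the response by means of a cut posterior. Our results concern the ordinary posterior of the latent knockoff model.

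Section~\ref{sec:methods} recalls the model and gives the proof and its converse. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:conclusion} discusses some consequences.

\section{Methods}\label{sec:methods}

Let $X\in\mathbb R^p$ be a column vector of covariates and $Y$ a response. The parameter $\theta=(\beta,\tb,\sigma^2,\bm\Omega)$ has a proper prior $\Pi$. Given $\theta$, the data $\bm D$ consist of $n$ independent copies of $(X,Y)$. A known covariate distribution corresponds to a point mass on the precision matrix $\bm\Omega=(\omega_{jk})=\bm\Sigma^{-1}$.

\subsection{A review of the latent knockoff model}

Let $s=s(\bm\Omega)\in\mathbb R^p$ be such that $\bm A=2\diag(s)-\diag(s)\bm\Omega\diag(s)$ is positive definite. In particular, every $s_j>0$. The model of \citet{fo2024} is
\begin{equation}\label{eq:model}
\tX=(I-\diag(s)\bm\Omega)X+U,\qquad Y=X^T\beta+\tX^T\tb+\epsilon,
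\end{equation}
where $X\sim N(0,\bm\Sigma)$, $U\sim N(0,\bm A)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. Here and below, covariances and independence statements are conditional on $\theta$. The vectors $X$ and $\tX$ both have covariance $\bm\Sigma$, and their cross-covariance is $\bm\Sigma-\diag(s)$, so they are pairwise exchangeable. The difference $X_j-\tX_j$ has covariance $s_j$ with $X_j$, covariance $-s_j$ with $\tX_j$, and covariance zero with all other coordinates. Hence
\begin{equation}\label{eq:cov}
\Cov(X_j,Y)-\Cov(\tX_j,Y)=s_j(\beta_j-\tb_j).
\end{equation}
This is a population version of a familiar calculation of \citet{bc2015}.

Substituting for $\tX$ in \eqref{eq:model} gives $Y\mid X\sim N(X^T\alpha,\ \sigma^2+\tb^T\bm A\tb)$, where
\begin{equation}\label{eq:alpha}
\alpha=\beta+\tb-\bm\Omega\diag(s)\tb .
\end{equation}
Write $r_j=0$ if $X_j$ is inactive, that is, if $X_j\ind Y\mid X_{-j}$, and $r_j=1$ otherwise. Thus $r_j=0$ exactly when $\alpha_j=0$. The Bayesian FDR of a set $\mathcal S$ chosen from the data is
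\begin{equation}\label{eq:bfdr}
\BFDR(\mathcal S)=\E\left[\frac{|\{j\in\mathcal S:r_j=0\}|}{|\mathcal S|\vee1}\;\middle|\;\bm D\right]
=\frac1{|\mathcal S|\vee1}\sum_{j\in\mathcal S}\Pbb[r_j=0\mid\bm D].
\end{equation}

A measurable function $W=(W_1,\dots,W_p)$ of $(\beta,\tb)$ is \emph{antisymmetric} if exchanging $\beta_j$ and $\tb_j$ turns $W_j$ into $-W_j$. It is sometimes also required that $W_j$ be unchanged by the other swaps. Our proof does not need this, and all our counterexamples satisfy it. For a level $q\in(0,1)$, the selected set $\hS$ is a set of maximal size subject to
\[
\frac1{|\mathcal S|\vee1}\sum_{j\in\mathcal S}b_j\le q .
\]

\subsection{Negative controls and priors for variable selection}

We say that the knockoffs are \emph{negative controls} if, for every $j$ and $\Pi$-almost every $\theta$,
\begin{equation}\label{eq:nc}
r_j=0\quad\Longrightarrow\quad\Cov(X_j,Y)=\Cov(\tX_j,Y).
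\end{equation}
Valid model-X knockoffs have this property. Indeed, $\tX\ind Y\mid X$ gives $\bm A\tb=\Cov(\tX,Y\mid X)=0$, so $\tb=0$ and $\beta=\alpha$, and the right side of \eqref{eq:cov} vanishes when $\alpha_j=0$. The same calculation shows that full validity fails whenever a knockoff coefficient is non-zero. Condition \eqref{eq:nc} imposes no such restriction.

We say that $\Pi$ is of \emph{spike-and-slab type} if, given $\bm\Omega$ and the set of non-zero coordinates of $(\beta,\tb)$, these coordinates have a joint Lebesgue density. The prior of \citet{fo2024}, adapted from \citet{candes2018}, is of this type for all values of its hyperparameters: given the indicators, $\sigma^2$ and $\bm\Omega$, its non-zero coefficients are independent Gaussians. The class also contains the normal and Laplace priors of \citet{gu2021}.

\subsection{Controlling the Bayesian false discovery rate}

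We can now state and prove the finite-sample guarantee.

\begin{proposition}\label{prop:main}
Let $W$ be any antisymmetric function, and let $\bm\Omega$ be known or unknown. Assume one of the following.
\begin{enumerate}
\item[(a)] The prior is arbitrary, and the knockoffs are negative controls.
\item[(b)] The prior is of spike-and-slab type and, for each $j$, either $W_j\le0$ whenever $\beta_j=0$, or $s_j\omega_{jj}\ne1$ almost surely.
\end{enumerate}
Then $\BFDR(\hS)\le q$ almost surely, for every $n$ and every $q\in(0,1)$.
\end{proposition}

\begin{proof}
It suffices to show that, $\Pi$-almost surely,
\begin{equation}\label{eq:key}
r_j=0\quad\Longrightarrow\quad W_j\le0 .
\end{equation}
Indeed, events of prior probability zero have posterior probability zero, so \eqref{eq:key} gives
\begin{equation}\label{eq:bound}
\Pbb[r_j=0\mid\bm D]\le1-\Pbb[W_j>0\mid\bm D]\le b_j,
\end{equation}
and the claim follows by averaging over $j\in\hS$.

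(a) By \eqref{eq:cov} and \eqref{eq:nc}, $r_j=0$ implies $\beta_j=\tb_j$. Exchanging two equal numbers changes nothing, so $W_j=-W_j=0$.

(b) Condition on $\bm\Omega$ and on the set of non-zero coefficients. By \eqref{eq:alpha}, $\alpha_j$ is a linear form in these coefficients, so it vanishes with probability zero unless all of them have weight zero. The weight of $\beta_j$ is $1$, and that of $\tb_j$ is $1-s_j\omega_{jj}$. Hence $r_j=0$ almost surely implies $\beta_j=0$, which settles the first alternative. Under the second it also implies $\tb_j=0$, and $W_j=0$ as in (a).
\end{proof}

The statistic $W_j=|\beta_j|-|\tb_j|$ used by \citet{fo2024} satisfies the first alternative in (b). Their procedure is therefore covered for every $\bm\Omega$ and every admissible $s$. The observation that exact cancellations have probability zero is the one commonly used to justify faithfulness in linear models \citep{spirtes2000}.

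Part (a) uses $r_j$ only through \eqref{eq:nc}. One may therefore also define inactivity in the complete-data model, by $(X_j,\tX_j)\ind Y\mid(X_{-j},\tX_{-j})$. Since $(X,\tX)$ is a non-degenerate Gaussian vector, this means $\beta_j=\tb_j=0$. Condition \eqref{eq:nc} is then automatic, and the guarantee holds for every prior and every antisymmetric $W$.

We return to the null hypothesis $\alpha_j=0$. The next result plays no part in the proof above. It shows that, when the covariate distribution is known, no prior outside case (a) enjoys the guarantee for all antisymmetric statistics. Its last step uses the martingale argument of \citet{doob1949}.

\begin{proposition}\label{prop:converse}
Let $\bm\Omega$ be known, and let $\Pi$ be any prior, swap-invariant or not, under which \eqref{eq:nc} fails. Then there are an antisymmetric $W$, a sample size $n$ and a level $q\in(0,1)$ such that $\BFDR(\hS)>q$ with positive probability.
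\end{proposition}

\begin{proof}
By \eqref{eq:cov}, there is a $j$ with $\Pi(\alpha_j=0,\ \beta_j\ne\tb_j)>0$. For $K\subseteq\{1,\dots,p\}$, let $T_K$ exchange $\beta_k$ and $\tb_k$ for all $k\in K$. With $e_k$ the $k$-th unit vector, \eqref{eq:alpha} gives
\[
\alpha(T_K\theta)-\alpha(\theta)=-\bm\Omega\sum_{k\in K}s_k(\beta_k-\tb_k)e_k,
\]
which is non-zero if $j\in K$ and $\beta_j\ne\tb_j$. Hence, as $O$ ranges over the open balls of $\mathbb R^p$ with rational centre and radius, the sets
\[
V_O=\{\theta:\ \alpha(\theta)\in O,\ \ \alpha(T_K\theta)\notin O\text{ for all }K\ni j\}
\]
cover $\{\beta_j\ne\tb_j\}$. Fix $O$ such that $V=V_O$ satisfies $\Pi(V\cap\{\alpha_j=0\})>0$. Set $W_k=0$ for $k\ne j$, and
\[
W_j(\theta)=\sum_{K\not\ni j}\bm1_V(T_K\theta)-\sum_{K\ni j}\bm1_V(T_K\theta).
\]
This function depends only on $(\beta,\tb)$, changes sign under the $j$-th swap, and is unchanged by the others. If $\alpha(\theta)\in O$, the second sum is zero, because $T_KT_K\theta=\theta$. So $\sgn W_j\ge\bm1_V$ on the event $H=\{\alpha\in O,\ \alpha_j=0\}$, and $\E[\bm1_H\sgn W_j]>0$.

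Now let $\mathcal F$ be the $\sigma$-field generated by an infinite sample, completed under the joint law of parameter and data. The least squares estimator converges to $\alpha$ almost surely, so $\alpha$ is $\mathcal F$-measurable and $H\in\mathcal F$. It follows that $Z=\E[\sgn W_j\mid\mathcal F]$ is positive on an event $H'\subseteq H$ of positive probability. L\'evy's upward theorem \citep[Section~14.2]{williams1991} states that $\E[\xi\mid\bm D]\to\E[\xi\mid\mathcal F]$ almost surely as $n\to\infty$, for every integrable $\xi$. Thus, almost surely on $H'$,
\[
b_j=1-\E[\sgn W_j\mid\bm D]\to1-Z<1,\qquad\Pbb[r_j=0\mid\bm D]\to1 .
\]
By countability, there are a rational $q\in(0,1)$ and an $n$ such that, with positive probability,
\[
b_j<q<\frac{1+b_j}2\qquad\text{and}\qquad\Pbb[r_j=0\mid\bm D]>q .
\]
Since $b_k=1$ for $k\ne j$, on this event $\hS=\{j\}$ and $\BFDR(\hS)>q$.
\end{proof}

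Proposition~\ref{prop:converse} shows that the proviso in case (b) cannot be dropped. Take the prior of \citet{fo2024} for the coefficients, with a known $\bm\Omega$ such that $s_j\omega_{jj}=1$, for instance $\bm\Omega=I$ and $s=(1,\dots,1)$. With positive probability $\tb_j$ is the only non-zero coefficient. Then $\alpha_j=0$ and $\beta_j\ne\tb_j$, so \eqref{eq:nc} fails, and some antisymmetric statistic loses control of the BFDR.

It also explains why the sign-flip property
\[
\Pbb[W_j>0\mid\bm D,r_j=0]=\Pbb[W_j<0\mid\bm D,r_j=0]
\]
can be dispensed with. This property implies BFDR control, by the second stage of the earlier proofs. So if $\bm\Omega$ is known and the property holds for all $n$ and all antisymmetric $W$, then \eqref{eq:nc} holds, and both sides are zero.

\section{An example with two covariates}\label{sec:example}

We now show directly that pairwise exchangeability and a swap-invariant prior do not suffice, even for $W_j=|\beta_j|-|\tb_j|$. Let $p=2$, $\sigma^2=1$, $s=(1,1)$ and
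\[
\bm\Sigma=\begin{pmatrix}1&-1/3\\-1/3&1\end{pmatrix},\qquad
\bm\Omega=\frac18\begin{pmatrix}9&3\\3&9\end{pmatrix},\qquad
\bm A=\frac18\begin{pmatrix}7&-3\\-3&7\end{pmatrix}.
\]
The matrix $\bm A$ is positive definite, and each covariate is uncorrelated with its knockoff. Let the prior be uniform on the four rows of Table~\ref{tab:example}. Each swap permutes these rows, so all the hypotheses listed in Proposition~1 of \citet{fo2024} hold.

\begin{table}[h]
\centering
\caption{{\bf Counterexample:} support of the prior, effective coefficients \eqref{eq:alpha} and feature statistics.}
\label{tab:example}
\begin{tabular}{cccc}
\toprule
$\beta$ & $\tb$ & $\alpha$ & $W$\\
\midrule
$(3,0)$ & $(0,8)$ & $(0,-1)$ & $(3,-8)$\\
$(0,0)$ & $(3,8)$ & $(-27/8,-17/8)$ & $(-3,-8)$\\
$(3,8)$ & $(0,0)$ & $(3,8)$ & $(3,8)$\\
$(0,8)$ & $(3,0)$ & $(-3/8,55/8)$ & $(-3,8)$\\
\bottomrule
\end{tabular}
\end{table}

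The four values of $\alpha$ are distinct, and hence so are the four laws of $(X,Y)$. Suppose that the data come from the first row, which happens with probability $1/4$. By the strong law of large numbers applied to the log-likelihood ratios, the posterior probability of that row tends to one almost surely. Therefore
\[
b_1\to0,\qquad b_2\to2,\qquad\Pbb[r_1=0\mid\bm D]\to1 .
\]
For every $q\in(0,1)$, the selected set is eventually $\{1\}$, and its BFDR tends to $1$. Averaging over the data does not restore control at the usual levels, since $\liminf_n\E[\BFDR(\hS)]\ge1/4$.

\section{Concluding remarks}\label{sec:conclusion}

We have derived BFDR control for latent Gaussian knockoffs from the pointwise implication \eqref{eq:key}, and identified the priors for which it holds with every antisymmetric statistic. The proof gives slightly more than was claimed. By \eqref{eq:bound}, the term $\Pbb[W_j<0\mid\bm D]$ may be deleted from \eqref{eq:b}, and the resulting rule selects at least as many covariates with the same guarantee. Moreover, \eqref{eq:key} does not involve the data. Proposition~\ref{prop:main} therefore applies unchanged to probit and censored survival models, with $Y$ the latent Gaussian response.

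When $\bm\Omega$ is estimated, Proposition~\ref{prop:main} still gives finite-sample control of the BFDR, with no appeal to posterior contraction. For this case, \citet[Proposition~4]{fo2024} also state that, for a sufficiently large constant $M$, the frequentist FDR is at most $qe^{\eta_n}+o(1)$, where
\[
\eta_n=\bigl(2M^2n\varepsilon_n^2+4M\varepsilon_n\sqrt{n\log p}\bigr)(1+o(1)),\qquad n\varepsilon_n^2=(p+l)\log p,
\]
and $l\ge0$ bounds the number of edges in the covariate graph. As stated, this needs no further argument. For $p\ge2$ we have $n\varepsilon_n^2>1$, so any $M\ge\sqrt{\log(1/q)}$ gives $qe^{\eta_n}\ge1$ for large $n$, while a false discovery proportion never exceeds one. We make no claim of frequentist control at the nominal level $q$, and we have not revisited their contraction results for the precision matrix.

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{bc2015}
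Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{The Annals of Statistics}, 43:2055--2085.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57:289--300.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B}, 80:551--577.

\bibitem[Doob(1949)]{doob1949}
Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris.

\bibitem[Focardi-Olmi et~al.(2024)]{fo2024}
Focardi-Olmi, L., Gottard, A., Guindani, M., and Vannucci, M. (2024). Bayesian controlled FDR variable selection via parameter-expanded latent knockoffs. arXiv:2411.03304.

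\bibitem[Gu and Yin(2021)]{gu2021}
Gu, J. and Yin, G. (2021). Bayesian knockoff filter using Gibbs sampler. arXiv:2102.05223.

\bibitem[Molinari and Thoresen(2025)]{molinari2025}
Molinari, M. and Thoresen, M. (2025). False discovery rate control via Bayesian mirror statistic. arXiv:2510.00875.

\bibitem[M\"uller et~al.(2006)]{muller2006}
M\"uller, P., Parmigiani, G., and Rice, K. (2006). FDR and Bayesian multiple comparisons rules. Working paper, Department of Biostatistics, Johns Hopkins University.

\bibitem[Newton et~al.(2004)]{newton2004}
Newton, M.~A., Noueiry, A., Sarkar, D., and Ahlquist, P. (2004). Detecting differential gene expression with a semiparametric hierarchical mixture method. \emph{Biostatistics}, 5:155--176.

\bibitem[Papazoglou and Yin(2026)]{papazoglou2026}
Papazoglou, T. and Yin, G. (2026). Bayesian mirror for false discovery rate control. arXiv:2611.38639.

\bibitem[Spirtes et~al.(2000)]{spirtes2000}
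Spirtes, P., Glymour, C., and Scheines, R. (2000). \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition.

\bibitem[Williams(1991)]{williams1991}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\end{thebibliography}

\end{document}
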